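\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\uad}{\mathcal U_{\rm ad}}

\begin{document}
\title{Deep quench limits can fill the whole multiplier set in the boundary control of a nonstandard Cahn--Hilliard system with dynamic boundary condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\small
{\bf Key words:} optimal control; double obstacle potential; deep quench limit;\\
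dynamic boundary conditions; nonuniqueness of multipliers.
\end{center}

\begin{abstract}\noindent
Colli and Sprekels obtained optimality conditions for a boundary control problem for Podio-Guidugli's phase separation model with double obstacles by a deep quench limit of problems with logarithmic potentials. They left open whether the limit adjoint state is independent of the subsequence, and whether every optimal control is a limit of optimal controls of the logarithmic problems. We answer both questions in the negative. For any smooth domain and nonlinearities, any constant equilibrium as initial state, and any sequence of quench parameters, we construct, after adding a constant to the surface nonlinearity, a problem with smooth data in which the limit problem and all its approximations have the same unique optimal control. This control coincides with the lower control bound. Nevertheless, every C-stationary multiplier is the limit of a subsequence of the approximating multipliers, and these limits form an infinite-dimensional convex set. The proof rests on a selection rule for the jump of the adjoint state when the surface grazes an obstacle. A second example has an optimal control that cannot be approximated, even weakly, unless the cost functional is adapted.
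\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb R^3$ be a bounded domain with boundary $\Gamma$ of class $C^\infty$. Given $T>0$, we write $Q:=\Omega\times(0,T)$, $\Sigma:=\Gamma\times(0,T)$, and
\begin{gather*}
\cX:=H^1(0,T;L^2(\Gamma))\cap L^\infty(\Sigma),\\
\uad:=\{u\in\cX:\ u_*\le u\le u^*,\ \|u\|_{\cX}\le R_0\}\ne\emptyset .
\end{gather*}
For $\alpha\in[0,1]$ we consider the following problem.

\medskip\noindent
$(\cP_\alpha)$\quad Minimize
\begin{equation}\label{cost}
\mathcal J:=\frac{\beta_1}2\|\mu-\hat\mu_Q\|_{L^2(Q)}^2+\frac{\beta_3}2\|\rho_\Gamma-\hat\rho_\Sigma\|_{L^2(\Sigma)}^2+\frac{\beta_6}2\|u\|_{L^2(\Sigma)}^2
\end{equation}
over $u\in\uad$, subject to
\begin{align}
&(1+2g(\rho))\mu_t+\mu g'(\rho)\rho_t-\Delta\mu=0\ \text{ in }Q,\qquad \partial_{\bf n}\mu=0\ \text{ on }\Sigma,\label{s1}\\
&\rho_t-\Delta\rho+\xi+\pi(\rho)=\mu g'(\rho)\ \text{ in }Q,\label{s2}\\
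&\partial_{\bf n}\rho+\partial_t\rho_\Gamma-\Delta_\Gamma\rho_\Gamma+\xi_\Gamma+\pi_\Gamma(\rho_\Gamma)=u,\quad\rho_\Gamma=\rho_{|\Sigma}\ \text{ on }\Sigma,\label{s3}\\
&\mu(0)=\mu_0,\qquad\rho(0)=\rho_0\ \text{ in }\overline\Omega.\label{s4}
\end{align}
For $\alpha=0$ we require $\xi\in\partial I_{[-1,1]}(\rho)$ and $\xi_\Gamma\in\partial I_{[-1,1]}(\rho_\Gamma)$, where $I_{[-1,1]}$ is the indicator function of $[-1,1]$. For $\alpha>0$ we put $\xi=\alpha h'(\rho)$ and $\xi_\Gamma=\alpha h'(\rho_\Gamma)$, where
\[
h'(r)=\ln\frac{1+r}{1-r},\qquad h''(r)=\frac1{1-r}+\frac1{1+r}.
\]

The bulk equations go back to Podio-Guidugli \cite{PG}. They describe phase separation in terms of a chemical potential $\mu\ge0$ and an order parameter $\rho$, and \eqref{s3} adds a phase transition on the wall. Well-posedness was proved in \cite{CGS1}, and the control problem with $\alpha>0$ was treated in \cite{CGS2}.

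Colli and Sprekels \cite{CS} studied $(\cP_0)$ through the deep quench limit $\alpha\searrow0$. (They admit three further tracking terms, and our $\alpha$ is their $\varphi(\alpha)$.) Following Barbu \cite{Ba}, they associate with an optimal control $\bar u$ of $(\cP_0)$ the \emph{adapted problems} $(\widetilde\cP_\alpha)$, in which $\frac12\|u-\bar u\|^2_{L^2(\Sigma)}$ is added to the cost. They show that $\bar u$ is a limit of solutions to the adapted problems, and that a subsequence of the adjoint states converges to a solution of an optimality system for $(\cP_0)$. Two questions are left open there, after Corollary~3.2 and in Remark~4.3. Can every optimal control be approximated without adapting the cost? Do all convergent subsequences of the adjoint states have the same limit?

We show that neither improvement is possible. Throughout, the nonlinearities are smooth and the initial state is a constant equilibrium; see (A1) and (A2) below. Our results are the following.

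\medskip\noindent
(i) There is an example with $\beta_6>0$ in which an optimal control of $(\cP_0)$ is not a weak limit of optimal controls of $(\cP_{\alpha_n})$ for any $\alpha_n\searrow0$ (Theorem~\ref{noapprox}).

\medskip\noindent
(ii) We construct smooth states that touch the upper obstacle exactly on a time slice $\Gamma\times\{t_*\}$, and the lower one at finitely many points. For such states every limit adjoint state obeys a transmission condition
\begin{equation}\label{trans}
q_\Gamma(t_*-)=\theta\,q_\Gamma(t_*+),\qquad\theta\in\Theta:=\{\theta\in L^\infty(\Gamma):0\le\theta\le1\}.
\end{equation}
If the control is held fixed and $h'(\rho)$ is square integrable in the bulk and on the surface, then $\theta=1$ where $z<0$ and $\theta=0$ where $z>0$. Here $z$ is computed from a linear problem (Proposition~\ref{select}).

\medskip\noindent
(iii) Let $\alpha_n\searrow0$ be given. After a constant has been added to $\pi_\Gamma$, there are a smooth target, smooth bounds with $u^*-u_*\equiv1$, and weights such that $u_*$ is the only optimal control of all the problems $(\cP_\alpha)$ and $(\widetilde\cP_\alpha)$, while \emph{every} $\theta\in\Theta$ occurs along some subsequence of $\{\alpha_n\}$ (Theorem~\ref{main}). This is our main result.

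\medskip
For these states, \eqref{trans} is the sign condition of C-stationarity. Hence, in (iii), every condition valid for all deep quench limits is already implied by C-stationarity.

The mechanism is the following. To first order in $\alpha$, the logarithmic potential acts on the state as the source $-\alpha h'(\rho)$. Where $\rho$ is very close to $\pm1$, we can change $h'(\rho)$ by a large amount through a change of $\rho$ that is small in $C^\infty$. Near the lower obstacle this creates an upward push, and near the upper one a downward push. Their balance decides, at each point of $\Gamma$, whether the approximating state is driven against the upper obstacle at time $t_*$, in which case the adjoint state is absorbed there. Baire's theorem then gives one state for which all patterns occur. The dynamic boundary condition is what allows the set $\Gamma\times\{t_*\}$ to carry a multiplier.

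The deep quench approach was introduced in \cite{CFS} and has since been applied to many systems; see, e.\,g., \cite{CGS3,CGS4,CGSS}. The approximation question is also raised in \cite{CFS,CGS3,CGS4}. For the elliptic obstacle problem, Alphonse and Wachsmuth \cite{AW} proved that derivatives of penalized solution maps converge, along subsequences, to generalized derivatives of the kind characterized in \cite{RW}. The first assertion in (ii) is a counterpart of that result for a special contact set. The low time regularity of sensitivities in parabolic obstacle problems is known from \cite{Ch}. We know of no earlier example in which the deep quench multipliers fail to converge.

Related ideas appear elsewhere. Smooth convex programs can have oscillating central paths \cite{GGK}, and Gibbs measures can fail to converge as the temperature tends to zero \cite{ER,CR}. Like ours, these examples exploit perturbations on a sequence of ever finer scales. Result (i) uses the familiar selection of minimizers by a first-order perturbation \cite{At}. For nonuniqueness in tracking problems, see \cite{CH}.

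Section~2 contains the assumptions and some linear estimates, and (i) is proved in Section~3. In Section~4 we construct the grazing states. Section~5 is devoted to (ii) and (iii). We write $Q_t:=\Omega\times(0,t)$, denote by $W^{2,1}_r$ the parabolic Sobolev spaces and by $1_E$ the characteristic function of $E$, and use $C$ for constants that may change from line to line.

\section{General assumptions and state equations}

We assume throughout:

\medskip\noindent
(A1)\quad $g,\pi,\pi_\Gamma\in C^\infty[-1,1]$, and $g$ is nonnegative and concave.

\smallskip\noindent
(A2)\quad $\mu_0\ge0$ and $\rho_0\in(-1,1)$ are constants with $\pi(\rho_0)=\mu_0\,g'(\rho_0)$.

\medskip
We use the spaces
\begin{gather*}
\cH:=L^2(\Omega)\times L^2(\Gamma),\qquad\cV:=\{(v,v_\Gamma)\in H^1(\Omega)\times H^1(\Gamma):v_\Gamma=v_{|\Gamma}\},\\
\cL^r:=L^r(Q)\times L^r(\Sigma),\qquad\cZ:=L^\infty(0,T;\cH)\cap L^2(0,T;\cV)\subset\cL^{10/3}.
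\end{gather*}
A pair is regarded as a single function on $\overline\Omega$, equipped with the sum of the volume and surface measures. We write $\langle\cdot,\cdot\rangle$ for the scalar product of $\cH$ and for dual pairings.

Let $Av:=(-\Delta v,\partial_{\bf n}v-\Delta_\Gamma v_\Gamma)$ be the operator of the Dirichlet form $\int_\Omega|\nabla v|^2+\int_\Gamma|\nabla_\Gamma v_\Gamma|^2$ on $\cV$. The semigroup $e^{-tA}$ is positive and preserves constants. Since $\cV\subset L^6$, its norm from $L^r$ to $L^\infty$ is at most $Ct^{-3/(2r)}$ for $t\le T$; see \cite[Sect.~2.4]{Da}.

For $0\le c\in\cL^\infty$ and $s\le t$, we put $U_c(s,t)\phi:=v(s)$, where $-v'+Av+cv=0$ and $v(t)=\phi$. These operators are contractions on $\cH$, and by comparison
\begin{equation}\label{dom}
0\le U_c(s,t)\phi\le e^{-(t-s)A}\phi\qquad\text{for }\phi\ge0 .
\end{equation}
Moreover, for $r\in\{10/7,2,10/3\}$, the solution to $v'+Av=f$, $v(0)=0$, satisfies
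\begin{equation}\label{maxreg}
\|v\|_{W^{2,1}_r(Q)}+\|v_\Gamma\|_{W^{2,1}_r(\Sigma)}\le C\|f\|_{\cL^r}.
\end{equation}
This follows from the classical estimates \cite{LSU} for the heat equation on $\Gamma$ and the Dirichlet problem in $\Omega$, because $\partial_{\bf n}v$ is of lower order.

We collect the known results that we need.

\begin{theorem}[{\cite[Thm.~2.1, Prop.~2.3, Thm.~3.1, Cor.~3.2]{CS}, \cite{CGS2}}]\label{known}
For $\alpha\in[0,1]$ and $u\in\cX$, the state system has a unique solution $\cS_\alpha(u)=(\mu,\rho)$ with $\mu\ge0$, and $(\cP_\alpha)$ has an optimal control. If $u$ varies in a ball of $\cX$, the following holds.

{\rm(a)} Uniformly in $\alpha$, the function $\mu$ is bounded in $W_2^{2,1}(Q)\cap L^\infty(Q)$, $\rho$ is bounded in $L^\infty(0,T;H^2(\Omega)\times H^2(\Gamma))$, and $\rho_t$ is bounded in $\cZ$.

{\rm(b)} If $\alpha_n\searrow0$ and $u_n\to u$ weakly-star in $\cX$, then $\cS_{\alpha_n}(u_n)\to\cS_0(u)$ in $L^2(Q)\times C^0(\overline Q)$.

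{\rm(c)} For fixed $\alpha>0$, $|\rho|$ is bounded away from $1$, and $\cS_\alpha$ is continuous into $L^2(Q)\times C^0(\overline Q)$ and Fr\'echet differentiable into $L^2(Q)\times\cL^2$.
\end{theorem}

We call $(\mu,\rho)$ a \emph{regular pair} if it satisfies \eqref{s1} and \eqref{s4} with
\[
\mu\in W^{2,1}_{10/3}(Q),\qquad\rho\in C^0(\overline Q;[-1,1]),\qquad\rho_t\in L^{10/3}(Q).
\]
A family of regular pairs is \emph{bounded} if these norms are bounded and the functions $\rho$ are equicontinuous. By maximal regularity \cite{DHP} for \eqref{s1}, the states in (a) form a bounded family. We recall the compact embeddings
\begin{equation}\label{emb}
W_2^{2,1}(Q)\subset L^5(Q),\qquad W^{2,1}_{10/3}(Q)\subset C^0(\overline Q).
\end{equation}
Given a regular pair and $k\in L^2(Q)$, let $Pk:=p$ solve
\[
-(1+2g(\rho))p_t-g'(\rho)\rho_tp-\Delta p=k,\qquad\partial_{\bf n}p=0,\qquad p(T)=0 .
\]
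For $q\in\cL^2$ we define, with $p=P(g'(\rho)q)$,
\[
Nq:=\Big((\mu g''(\rho)-\pi'(\rho))q+g'(\rho)(\mu p_t-\mu_tp),\ -\pi_\Gamma'(\rho_\Gamma)q_\Gamma\Big).
\]

\begin{lemma}\label{lin}
The following holds within any bounded family of regular pairs.

{\rm(a)} For $r\in\{2,10/3\}$, the operators $P:L^r(Q)\to W_r^{2,1}(Q)$ and $N:\cL^r\to\cL^r$ are uniformly bounded. The same is true on every time interval $(t,T)$.

{\rm(b)} For two pairs and $p=P_1k$, we have
\begin{equation}\label{dual}
\int_Q(\mu_1-\mu_2)k=\int_Q(g(\rho_1)-g(\rho_2))(\mu_2p_t-p\,\partial_t\mu_2).
\end{equation}
In particular, $\|\mu_1-\mu_2\|_{L^2(Q_t)}\le C\|\rho_1-\rho_2\|_{L^2(Q_t)}$.

{\rm(c)} If $\rho_n\to\rho$ uniformly, $k_n\rightharpoonup k$ in $L^2(Q)$ and $q_n\rightharpoonup q$ in $\cL^2$, then $P_nk_n\rightharpoonup Pk$ in $W_2^{2,1}(Q)$ and $N_nq_n\rightharpoonup Nq$ in $\cL^2$.
\end{lemma}

\begin{proof}
The coefficients $1+2g(\rho)\ge1$ lie in a compact subset of $C^0(\overline Q)$, so maximal regularity holds with a uniform constant. H\"older's inequality and \eqref{emb} give, for every $\delta>0$,
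\[
\|\rho_tp\|_{L^r(Q)}+\|\mu_tp\|_{L^r(Q)}\le\delta\|p\|_{W^{2,1}_r(Q)}+C_\delta\|p\|_{L^r(Q)}.
\]
Now (a) follows from Gronwall's lemma.

With $g_i:=g(\rho_i)$, the difference $\nu:=\mu_1-\mu_2$ satisfies
\[
(1+2g_1)\nu_t+\nu\,\partial_tg_1-\Delta\nu=-2(g_1-g_2)\partial_t\mu_2-\mu_2\,\partial_t(g_1-g_2).
\]
Multiplication by $p$ and integration by parts yield \eqref{dual}. For the estimate, take $k=1_{Q_t}\nu$, so that $p$ vanishes after time $t$.

In (c), we have $\mu_n\to\mu$ uniformly by (b) and \eqref{emb}. The time derivatives of $\mu_n$ and $\rho_n$ converge weakly in $L^{10/3}(Q)$, and $\{P_nk_n\}$ is precompact in $L^5(Q)$. We can therefore pass to the limit in all products.
\end{proof}

\begin{lemma}\label{adjest}
For $0\le c\in\cL^\infty$ and $f\in\cL^2$, the problem
\begin{equation}\label{adj}
-q'+Aq+cq=Nq+f,\qquad q(T)=0,
\end{equation}
has a unique solution. Uniformly in $c$ and in a bounded family of regular pairs,
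\[
\|q\|_{\cZ}\le C\|f\|_{\cL^2},\qquad\|q\|_{\cL^\infty}\le C\|f\|_{\cL^{10/3}}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lin}(a), Picard iteration backward in time gives existence and uniqueness. Testing by $q$ and applying Gronwall's lemma gives the first bound. Hence $\|Nq+f\|_{\cL^{10/3}}\le C\|f\|_{\cL^{10/3}}$. The second bound follows from Duhamel's formula and \eqref{dom}, since $t^{-9/20}\in L^{10/7}(0,T)$.
\end{proof}

\section{Approximation of optimal controls}

In this section we choose
\begin{equation}\label{data}
\begin{gathered}
g(r)=\tfrac12\big(3-(r-\tfrac12)^2\big),\quad\pi(r)=\tfrac12-r,\quad\pi_\Gamma=0,\quad\mu_0=1,\quad\rho_0=\tfrac12,\\
\beta_1=8,\quad\hat\mu_Q=2,\quad\beta_3=0,\quad u^*=-u_*=\delta,\quad R_0=2\delta\|1\|_{\cX}.
\end{gathered}
\end{equation}
Thus $\uad=\delta\,\mathcal U_1$, where $\mathcal U_1$ does not depend on $\delta$.

\begin{theorem}\label{noapprox}
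For the data \eqref{data} and suitable $\beta_6>0$, $\delta>0$, the problem $(\cP_0)$ has an optimal control $\bar u$ with the following property. There is a weak neighborhood of $\bar u$ in $L^2(\Sigma)$ that contains no optimal control of $(\cP_\alpha)$ for any sufficiently small $\alpha>0$.
\end{theorem}

\begin{proof}
\textsc{First step.} Put $\nu:=\mu-1$ and $w:=\rho-\frac12$. As long as $|\rho|<1$, the state equations read
\[
(4-w^2)\nu_t-\Delta\nu=(1+\nu)ww_t,\qquad w'+Aw+\alpha h'(\tfrac12+w)=(-\nu w,u).
\]
By \eqref{maxreg}, \eqref{emb} and the implicit function theorem, they have a small solution in $W^{2,1}_{10/3}$ that depends smoothly on $(u,\alpha)$ near $0$ in $L^{10/3}(\Sigma)\times\mathbb R$. For $u\in\cX$ and $\alpha\ge0$, this solution is the state. To see this, test the difference of the equations for $\rho$ by the difference of the solutions, and use monotonicity, Lemma~\ref{lin}(b) and Gronwall's lemma.

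Let $Gu$ solve $v'+Av=(0,u)$, $v(0)=0$, and let $e:=\|u\|_{L^{10/3}(\Sigma)}+|\alpha|$. Since $h'(\frac12)=\ln3$,
\[
w=Gu-\alpha t\ln3+O(e^2),\quad\nu=O(e^2),\quad8\int_\Omega\nu(t)=\int_\Omega w(t)^2+O(e^3).
\]
The reduced cost $j$ is therefore a smooth function with Taylor expansion
\[
j(u,\alpha)=4|Q|-\|Gu-\alpha t\ln3\|^2_{L^2(Q)}+\frac{\beta_6}2\|u\|_{L^2(\Sigma)}^2+O(e^3).
\]
Put $\ell(u):=\int_Qt\,Gu$. On $\uad$ we then have $\partial_\alpha j=2\ell(u)\ln3+O(|\alpha|+\delta^2)$. For $\alpha=0$, the equations are invariant under $(\nu,w,u)\mapsto(\nu,-w,-u)$, so $j(-u,0)=j(u,0)$. Consequently,
\[
j(u,\alpha)-j(-u,\alpha)=\alpha\big(4\ell(u)\ln3+O(\alpha+\delta^2)\big).
\]
It follows that, for small $\alpha>0$ and $\delta$, every optimal control of $(\cP_\alpha)$ satisfies
\begin{equation}\label{side}
\ell(u)\le C(\alpha+\delta^2).
\end{equation}

\textsc{Second step.} Let $\Phi(v):=\frac{\beta_6}2\|v\|^2_{L^2(\Sigma)}-\|Gv\|_{L^2(Q)}^2$, and fix $\beta_6>0$ such that $\Phi(1)<0$. Let $v$ minimize $\Phi$ on $\mathcal U_1$. Then $v\ne0$, $|v|\in\mathcal U_1$, and
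\[
\Phi(|v|)=\Phi(v)-4\int_Q G(v^+)\,G(v^-).
\]
If both $v^+$ and $v^-$ were nonzero, then $G(v^\pm)$ would be nontrivial nonnegative solutions of the heat equation in $Q$. Both would be positive for $t$ close to $T$, contradicting minimality. Hence $v$ has one sign, and $\ell(v)\ne0$.

Now let $u_\delta$ be optimal for $(\cP_0)$. By the expansion of $j$, the family $u_\delta/\delta$ is minimizing for $\Phi$ as $\delta\to0$. Since $G$ is compact, its weak limit points minimize $\Phi$. Thus $|\ell(u_\delta)|\ge\kappa\delta$ for small $\delta$, with some $\kappa>0$. By symmetry, there is an optimal control $\bar u$ with $\ell(\bar u)\ge\kappa\delta$. If $\delta$ is small enough, \eqref{side} shows that the neighborhood $\{\ell>\kappa\delta/2\}$ has the asserted property.
\end{proof}

\section{States with grazing contact}

We return to arbitrary data satisfying (A1) and (A2). Our plan is to prescribe the trace $y=\rho_\Gamma$ and to read off the control from \eqref{s3}. The system will rest in its equilibrium until shortly before $T$.

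For small $\tau\in(0,T/4)$ we put
\[
t_0:=T-4\tau,\qquad t_1:=t_0+\tau,\qquad t_2:=t_0+2\tau,\qquad t_*:=t_0+3\tau .
\]
Let $\|\cdot\|_\tau$ denote the parabolic H\"older norm of $C^{2+1/2,1+1/4}$, on $\overline Q$ or $\overline\Sigma$, in the dilated variables $x/\sqrt\tau$ and $s:=(t-t_0)/\tau$. The dilated domains are uniformly smooth. For functions vanishing for $s\le0$, the local Schauder estimates \cite[Ch.~IV]{LSU} and the maximum principle therefore give global estimates with constants independent of $\tau$.

Fix $Y\in C^\infty(\mathbb R;[-1,1])$ with $Y=\rho_0$ on $(-\infty,0]$, $Y=-1$ on $[1,2]$, and $Y=1$ near $3$. We put $y^0(x,t):=Y(s)$ and introduce the convex set
\[
\cM:=\{y\in C^\infty(\overline\Sigma):\ |y|\le1,\ \ y=\rho_0\text{ for }t\le t_0,\ \ \|y-y^0\|_\tau<1\}.
\]

\begin{lemma}\label{states}
Let $\tau$ be small enough. For every $y\in\cM$ there is $u_y\in C^\infty(\overline\Sigma)$ such that $(\mu_y,\rho_y):=\cS_0(u_y)$ belongs to $C^\infty(\overline Q)^2$, $\rho_y=y$ on $\Sigma$, $\xi=0$, $\xi_\Gamma=0$, and
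\begin{equation}\label{hopf}
\|\mu_y\|_\tau+\|\rho_y\|_\tau\le C,\qquad1-|\rho_y(x,t)|\ge\kappa\,{\rm dist}(x,\Gamma).
\end{equation}
Here $C$ and $\kappa>0$ do not depend on $y$ or $\tau$. The map $y\mapsto(\mu_y,\rho_y,u_y)$ is continuous in the $C^\infty$ topologies.
\end{lemma}

\begin{proof}
Extend $g$ and $\pi$ smoothly to $\mathbb R$ so that $1+2g\ge\frac12$. We work with functions equal to $(\mu_0,\rho_0)$ for $t\le t_0$, so that all compatibility conditions hold by (A2). The dilation leaves \eqref{s1} unchanged, and \eqref{s2} with $\xi=0$ and Dirichlet datum $y$ becomes
\begin{equation}\label{dir}
\rho_s-\Delta\rho=\tau(\mu g'(\rho)-\pi(\rho)),\qquad\rho_{|\Sigma}=y .
\end{equation}
Let $\tilde\rho$ solve \eqref{dir} with zero right-hand side. Then $\|\tilde\rho\|_\tau\le C$.

On the ball $\|\rho-\tilde\rho\|_\tau\le1$, the linear problem \eqref{s1} defines a map $\rho\mapsto\mu$ that is bounded and Lipschitz continuous for $\|\cdot\|_\tau$, uniformly in $\tau$. For small $\tau$, the contraction principle thus solves \eqref{s1}, \eqref{dir} with $\|\rho-\tilde\rho\|_\tau\le C\tau$. The solution depends continuously on $y$. Schauder estimates of higher order give smoothness and continuity in $C^\infty$, and $\mu\ge0$ by the maximum principle.

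In the original variables, $1\pm\tilde\rho$ solve the heat equation, are nonnegative on $\Sigma$, and have initial values at least $1-|\rho_0|$. Comparison with the solution generated by the first Dirichlet eigenfunction gives $1-|\tilde\rho|\ge2\kappa\,{\rm dist}(x,\Gamma)$. On the other hand, $\rho-\tilde\rho$ vanishes on $\Sigma$, and $|\nabla(\rho-\tilde\rho)|\le C\sqrt\tau$. This proves \eqref{hopf} for small $\tau$.

Finally, put $u_y:=\partial_{\bf n}\rho+y_t-\Delta_\Gamma y+\pi_\Gamma(y)$. Since $0\in\partial I_{[-1,1]}(r)$ for $|r|\le1$, uniqueness gives $(\mu,\rho)=\cS_0(u_y)$.
\end{proof}

For fixed $\tau$, these states form a bounded family. The associated operators $N_y$ depend continuously on $y$ in the operator norm on $\cL^2$, since their coefficients do so uniformly. Let $L_yf:=\zeta$ solve the linearized problem
\begin{equation}\label{linz}
\zeta'+A\zeta=N_y^*\zeta+f,\qquad\zeta(0)=0 .
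\end{equation}
As in Lemma~\ref{adjest}, $L_y$ is bounded from $L^1(0,T;\cH)$ to $C^0([0,T];\cH)$, and it depends continuously on $y$. The integration by parts that led to \eqref{dual} shows, for $f\in\cL^2$, that
\[
N_y^*\zeta=\big((\mu g''(\rho)-\pi'(\rho))\zeta+g'(\rho)\eta,\ -\pi'_\Gamma(y)\zeta_\Gamma\big),
\]
where $\partial_{\bf n}\eta=0$, $\eta(0)=0$, and
\begin{equation}\label{line}
(1+2g(\rho))\eta_t+g'(\rho)\rho_t\eta-\Delta\eta=-2\mu_tg'(\rho)\zeta-\mu\,(g'(\rho)\zeta)_t .
\end{equation}
The response to a surface source $v$ is denoted by
\[
G_yv:=(L_y(0,v))_\Gamma(t_*)\in L^2(\Gamma).
\]
The system \eqref{linz}, \eqref{line} has no comparison principle in general. The next lemma replaces it.

\begin{lemma}\label{points}
If $\tau$ is small enough, there is a finite set $K_-\subset\Gamma\times(t_1,t_2)$ with the following property. For every $y\in\cM$ and every open neighborhood $O\subset\Sigma$ of $K_-$, there is a nonnegative $v\in C_c^\infty(O)$ with $\frac12\le G_yv\le\frac32$ on $\Gamma$.
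\end{lemma}

\begin{proof}
\textsc{First step.} Let $\chi$ be a fixed smooth nondecreasing function of $s$, equal to $0$ for $s\le1$ and to $1$ for $s\ge2$. Put $v^0:=\partial_t\chi$. The solution $(\eta,\zeta)$ for $f=(0,v^0)$ is smooth. In the dilated variables, the surface equation reads
\[
(\partial_s-\Delta_\Gamma)(\zeta_\Gamma-\chi)=-\sqrt\tau\,\partial_{\bf n}\zeta-\tau\pi_\Gamma'(y)\zeta_\Gamma .
\]
The Schauder estimates for \eqref{line}, for the bulk equation, and for this equation give
\begin{gather*}
\|\eta\|_\tau\le C\|\zeta\|_\tau,\qquad\|\zeta\|_\tau\le C\|\zeta_\Gamma\|_\tau+C\tau(\|\zeta\|_\tau+\|\eta\|_\tau),\\
\|\zeta_\Gamma-\chi\|_\tau\le C\sqrt\tau\,\|\zeta\|_\tau .
\end{gather*}
Hence $|G_yv^0-1|\le C\sqrt\tau\le\frac14$ for all $y\in\cM$, provided $\tau$ is small. We fix $\tau$ from now on, and constants may depend on it.

\textsc{Second step.} Let $v$ be smooth and supported in $\Gamma\times[t_1,t_2]$, and let $[v]$ be its norm in the dual of $C^{1/4}(\overline\Sigma)$. We claim that, uniformly in $y\in\cM$,
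\begin{equation}\label{weak}
\|G_yv\|_{L^\infty(\Gamma)}\le C[v].
\end{equation}
Let $\zeta=L_y(0,v)$, and let $q$ solve \eqref{adj} with $c=0$ and $f\in\cL^{10/3}$. By Lemmas~\ref{lin} and \ref{adjest} and by \eqref{maxreg}, we have $\|q_\Gamma\|_{C^{1/4}(\overline\Sigma)}\le C\|f\|_{\cL^{10/3}}$. Moreover,
\[
\int_0^T\langle\zeta,f\rangle=\int_\Sigma vq_\Gamma,\qquad\int_Q\eta k=\int_Qg'(\rho)\zeta\,(\mu p_t-\mu_tp)\quad\text{for }p=Pk .
\]
Thus $\zeta$, $\zeta_\Gamma$ and $\eta$ are bounded by $C[v]$ in $L^{10/7}$.

Let $\psi(t)$ be a cutoff function vanishing for $t\le t_2$. We apply \eqref{maxreg} to $\psi\zeta$, and then maximal regularity for \eqref{line} to $\psi\eta$. This bounds their $W^{2,1}_r$ norms by the $L^r$ norms of $\zeta,\zeta_\Gamma,\eta$ on the support of $\psi$. We do this twice, with nested cutoffs equal to $1$ near $t_*$, first for $r=10/7$ and then for $r=10/3$. Since $W^{2,1}_{10/7}\subset L^{10/3}$ and $W^{2,1}_{10/3}\subset C^0$, we obtain \eqref{weak}.

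\textsc{Third step.} Divide $\Gamma\times[t_1,t_2]$ into finitely many cells with nonempty interior and diameter at most $\delta$. Let $K_-$ consist of one interior point of each cell. Given $O$, choose $0\le v\in C_c^\infty(O)$, supported in $\Gamma\times(t_1,t_2)$, with the same integral as $v^0$ over each cell. Then $[v-v^0]\le2|\Gamma|\delta^{1/4}$. By \eqref{weak}, the assertion holds for a small $\delta$ that does not depend on $y$ or $O$.
\end{proof}

We put $K_+:=\Gamma\times\{t_*\}$ and $K:=K_-\cup K_+$. We call $y\in\cM$ \emph{grazing} if $\{y=\pm1\}=K_\pm$. By \eqref{hopf}, $K$ is then the whole contact set of $\rho_y$ in $\overline Q$. We also define
\[
\cY:=\{y\in\cM:\ y-y^0\text{ and all its derivatives vanish on }K\}.
\]
This set is relatively open in a closed subset of $C^\infty(\overline\Sigma)$, so it is a Baire space.

Choose $b\in C^\infty(\overline\Sigma;[0,1])$, positive outside $K$ and equal to $\exp(-\ln^2{\rm dist}(\cdot,K))$ near $K$, with the Euclidean distance. For small $\delta>0$, the function $y^\sharp:=y^0+\delta b(\rho_0-y^0)$ is a grazing element of $\cY$, and
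\begin{equation}\label{sharp}
\ln(1-|y^\sharp|)\in L^2(\Sigma).
\end{equation}
The grazing elements form a $G_\delta$ subset of $\cY$. Convex combinations with $y^\sharp$ show that this subset is dense.

\section{The optimality system}

Let $\beta_1=0$ and $\beta_3=1$. For $\alpha>0$ and $(\mu,\rho)=\cS_\alpha(u)$, we denote by $B_\alpha(u)f$ the solution to \eqref{adj} with $c=\alpha h''(\rho)$. The adjoint variables of \cite{CS,CGS2} are
\[
q=B_\alpha(u)(0,\rho_\Gamma-\hat\rho_\Sigma),\qquad p=P(g'(\rho)q),\qquad\lambda=\alpha h''(\rho)q .
\]
By the computation in \cite[Sect.~4]{CGS2}, which is valid at every control, the derivative of the reduced cost $j_\alpha$ of $(\cP_\alpha)$ is represented by $q_\Gamma+\beta_6u$.

Let $\mathcal W_0$ be the space of $\phi\in L^2(0,T;\cV)$ with $\phi'\in L^2(0,T;H^1(\Omega)^*\times H^1(\Gamma)^*)$ and $\phi(0)=0$. Let $\bar u$ be optimal for $(\cP_0)$, with state $(\bar\mu,\bar\rho)$. According to \cite[Thm.~4.2]{CS}, a subsequence of the triples $(p,q,\lambda)$ belonging to optimal controls of $(\widetilde\cP_{\alpha_n})$ converges
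\begin{equation}\label{top}
\text{weakly-star in }W_2^{2,1}(Q)\times\cZ\times\mathcal W_0^* .
\end{equation}
With $f:=(0,\bar\rho_\Gamma-\hat\rho_\Sigma)$, each such limit satisfies $p=P(g'(\bar\rho)q)$ and
\begin{align}
&\langle\lambda,\phi\rangle+\int_0^T\big(\langle\phi',q\rangle+\langle Aq,\phi\rangle\big)=\int_0^T\langle Nq+f,\phi\rangle\quad\forall\,\phi\in\mathcal W_0,\label{lim}\\
&\int_\Sigma(q_\Gamma+\beta_6\bar u)(u-\bar u)\ge0\quad\forall\,u\in\uad.\label{vi}
\end{align}

We will identify these limits for grazing states. A time $t$ is a \emph{contact time} if $K$ meets $\Gamma\times\{t\}$; there are finitely many. Two observations will be used repeatedly.

\medskip\noindent
(O1) \emph{Let $v_n$ be bounded in $\cZ$. Suppose that $\pm v_n'+Av_n$, with a fixed sign, is bounded in $L^2(J;\cH)$ for every compact interval $J\subset(0,T)$ without contact times. Then a subsequence converges in $C^0(J;\cH)$ for all such $J$, and in $\cL^2$.}

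Indeed, a cutoff in time shows that $v_n$ is bounded in $H^1(J;\cH)\cap L^\infty(J;\cV)$.

\medskip\noindent
(O2) \emph{Let $v\in\cZ$ and $F\in\cL^2$. If $\pm v'+Av=F$ holds on an open time interval for all smooth test functions vanishing near $K_-$, then it holds for all test functions. In particular, $v$ is continuous into $\cH$ up to the endpoints.}

Indeed, let $\chi_r$ be a cutoff function for the parabolic $r$-neighborhood of $K_-$. Its support has measure $O(r^4)$, and $|\nabla\chi_r|^2+|\partial_t\chi_r|\le Cr^{-2}$. Hence $\chi_r\to0$ in $L^2(0,T;\cV)$ and $\partial_t\chi_r\rightharpoonup0$ in $\cL^2$.

\medskip
We give $\Theta$ the weak-star topology, in which it is compact and metrizable, and we write $q^\pm:=q(t_*\pm)$. For $y\in\cM$ and $\theta\in\Theta$, let $B^\theta(y)f:=q$ be the solution to
\begin{equation}\label{jump}
\begin{gathered}
-q'+Aq=N_yq+f\ \text{ on }(0,t_*)\cup(t_*,T),\qquad q(T)=0,\\
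q^-=q^+\ \text{ in }\Omega,\qquad q^-_\Gamma=\theta q_\Gamma^+\ \text{ on }\Gamma .
\end{gathered}
\end{equation}
It is obtained by solving on the two intervals in turn. For each $f$, the map $(y,\theta)\mapsto B^\theta(y)f\in\cL^2$ is continuous. Indeed, $N_y$ and $q^+$ depend continuously on $y$, the value $q^-$ depends weakly continuously on $(y,\theta)$, and the map from $q^-\in\cH$ to $q\in L^2(0,t_*;\cH)$ is compact.

\begin{proposition}\label{select}
Let $y\in\cM$ be grazing, let $\alpha_n\searrow0$, and let $u_n\to u_y$ weakly-star in $\cX$.

{\rm(a)} There are a subsequence and $\theta\in\Theta$ such that $B_{\alpha_n}(u_n)f\to B^\theta(y)f$ in $\cL^2$ for all $f\in\cL^2$.

{\rm(b)} Suppose also that $u_n=u_y$ for all $n$ and $h'(\rho_y)\in\cL^2$, and put
\[
z_y:=-\big(L_yh'(\rho_y)\big)_\Gamma(t_*).
\]
Then {\rm(a)} holds with $\theta=1$ a.\,e.\ on $\{z_y<0\}$ and $\theta=0$ a.\,e.\ on $\{z_y>0\}$.
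\end{proposition}

\begin{proof}
We omit the index $y$, do not relabel subsequences, and write $(\mu_n,\rho_n):=\cS_{\alpha_n}(u_n)$ and $c_n:=\alpha_nh''(\rho_n)$. By Theorem~\ref{known}(b), $c_n\to0$ and $h'(\rho_n)\to h'(\rho)$ uniformly on compact subsets of $\overline Q\setminus K$.

\textsc{First step: proof of} (a). By Lemma~\ref{adjest}, it suffices to treat a countable dense set of $f$. By (O1), we may assume that $q_n:=B_{\alpha_n}(u_n)f$ converges to some $q$ for each of them. Lemma~\ref{lin}(c) and (O2) give the first line of \eqref{jump}. Test functions with compact support in $Q$ show that $q^-=q^+$ in $\Omega$.

Choose $\sigma_n\searrow0$ so slowly that, with $s_n^\pm:=t_*\pm\sigma_n$, we have $q_n(s_n^\pm)\to q^\pm$ in $\cH$ for each of these $f$. We may assume that the contractions $U_n:=U_{c_n}(s_n^-,s_n^+)$ converge to some $U$ in the weak operator topology. By \eqref{dom}, $0\le U\phi\le\phi$ for $\phi\ge0$. Applying this to $1_E$ and $1-1_E$, we find $U1_E=(U1)\,1_E$ for every measurable set $E$. Thus $U$ is multiplication by $U1$, and $\theta:=(U1)_\Gamma$ belongs to $\Theta$.

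Duhamel's formula gives $\|q_n(s_n^-)-U_nq_n(s_n^+)\|_{\cH}\le C\sqrt{\sigma_n}$. Hence $q^-_\Gamma=\theta q^+_\Gamma$, which proves (a).

\textsc{Second step: the first-order correction of the state.} Under the assumptions of (b), $\zeta_n:=(\rho_n-\rho)/\alpha_n$ satisfies
\begin{equation}\label{zn}
\zeta_n'+A\zeta_n+h'(\rho_n)=R_n,\qquad\zeta_n(0)=0,
\end{equation}
where
\[
\alpha_nR_n=\big(\mu_ng'(\rho_n)-\mu g'(\rho)-\pi(\rho_n)+\pi(\rho),\ \pi_\Gamma(\rho)-\pi_\Gamma(\rho_n)\big).
\]
Lemma~\ref{lin}(b) yields $\|R_n\|_{L^2(0,t;\cH)}\le C\|\zeta_n\|_{L^2(0,t;\cH)}$. By monotonicity, $h'(\rho_n)\zeta_n\ge h'(\rho)\zeta_n$. Testing \eqref{zn} by $\zeta_n$ and using Gronwall's lemma, we see that $\zeta_n$ is bounded in $\cZ$ and $R_n$ in $\cL^2$. We may thus assume that $\zeta_n\to\zeta$ in the sense of (O1).

In particular, $(g(\rho_n)-g(\rho))/\alpha_n\to g'(\rho)\zeta$ strongly in $L^2(Q)$, and likewise for $g'$, $\pi$ and $\pi_\Gamma$. By \eqref{dual} and Lemma~\ref{lin}(c), it follows that $R_n\rightharpoonup N^*\zeta$ in $\cL^2$. Now (O2) shows that $\zeta=-Lh'(\rho)$ on $(0,t_*)$.

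The surface component of $\zeta_*:=\zeta(t_*-)$ is therefore $z$. In the first step we can choose $\sigma_n$ so that, in addition, $\zeta_n(s_n^-)\to\zeta_*$ in $\cH$.

\textsc{Third step: pointwise inequalities.} For large $n$, the functions $1+\rho_n$ and $1+\rho$ are bounded away from zero on $\overline\Omega\times[s_n^-,s_n^+]$. We claim that, almost everywhere on this set,
\begin{gather}
h'(\rho_n)\ge-C,\qquad c_n\zeta_n\ge-C,\label{low}\\
h'(\rho_n)\le C+|h'(\rho)|+|\zeta_n|+\sqrt{c_n}.\label{up}
\end{gather}
The first inequality is clear. The second follows from $\rho\le1$, since
\[
c_n\zeta_n=h''(\rho_n)(\rho_n-\rho)\ge-h''(\rho_n)(1-\rho_n)=-\frac2{1+\rho_n}.
\]
For \eqref{up}, observe that
\[
\frac{1-\rho}{1-\rho_n}=1+\frac{\alpha_n\zeta_n}{1-\rho_n}\le1+c_n|\zeta_n|\le(1+c_n)(1+|\zeta_n|).
\]
Now take logarithms and use $\ln(1+a)\le\min\{a,\sqrt a\}$ for $a\ge0$.

\textsc{Fourth step: transmission.} Let $E:=\{z<0\}\subset\Gamma$ and $v_n(t):=U_{c_n}(t,s_n^+)1_E$, so that $0\le v_n\le1$. With the constant $C$ from \eqref{low}, let $Z_n$ solve
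\[
Z_n'+AZ_n=R_n+C,\qquad Z_n(s_n^-)=\zeta_n(s_n^-).
\]
Then $Z_n(s_n^+)\to\zeta_*$ in $\cH$. By comparison, $Z_n\ge\zeta_n$ on $[s_n^-,s_n^+]$, whence $c_nZ_n\ge-C$. Therefore
\[
\langle Z_n(s_n^+),1_E\rangle-\langle\zeta_n(s_n^-),U_n1_E\rangle=\int_{s_n^-}^{s_n^+}\langle R_n+C+c_nZ_n,v_n\rangle\ge-C\sqrt{\sigma_n}.
\]
In the limit, $\int_Ez(1-\theta)\ge0$. Hence $\theta=1$ a.\,e.\ on $E$.

\textsc{Fifth step: absorption.} Now let $E:=\{z>0\}\subset\Gamma$ and $v_n(t):=U_{c_n}(t,t_*)1_E$. The energy identity gives $\int_{s_n^-}^{t_*}\langle c_nv_n,v_n\rangle\le|\Gamma|$, so that $\int_{s_n^-}^{t_*}\langle\sqrt{c_n},v_n\rangle\le C\sqrt{\sigma_n}$. From \eqref{zn}--\eqref{up} we obtain
\begin{align*}
&\langle\zeta_n(t_*),1_E\rangle-\langle\zeta_n(s_n^-),v_n(s_n^-)\rangle\\
&\qquad=\int_{s_n^-}^{t_*}\langle R_n-h'(\rho_n)+c_n\zeta_n,v_n\rangle\ge-C\sqrt{\sigma_n}.
\end{align*}
Since $\rho(t_*)=1$ on $\Gamma$, we have $\zeta_n(t_*)\le0$ there. Thus a weak limit point $v$ of $v_n(s_n^-)$ satisfies $\langle\zeta_*,v\rangle\le0$. Also $0\le v\le1_E$ by \eqref{dom}, and consequently $v=0$. Finally,
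\[
0\le U_n1_E\le U_{c_n}(s_n^-,t_*)\,e^{-\sigma_nA}1_E,
\]
and the right-hand side differs from $v_n(s_n^-)$ by a null sequence in $\cH$. Hence $\theta=0$ a.\,e.\ on $E$.
\end{proof}

Next, we show that arbitrarily small changes of $y$ produce nearly any sign pattern of $z_y$.

\begin{lemma}\label{pattern}
Let $E\subset\Gamma$ be measurable and $\delta>0$. Every nonempty open subset of $\cY$ contains a grazing $y$ with $h'(\rho_y)\in\cL^2$ such that, outside a set of surface measure less than $\delta$, we have $z_y<0$ on $E$ and $z_y>0$ on $\Gamma\setminus E$.
\end{lemma}

\begin{proof}
Let $y$ belong to the open set. Since $y-y^0$ vanishes to infinite order on $K$, cutting it off in shrinking neighborhoods of $K$ changes it arbitrarily little in $C^\infty$. We may therefore assume that $y=\pm1$ on open neighborhoods $O_\pm$ of $K_\pm$.

By Lemma~\ref{points}, there is $0\le v_-\in C_c^\infty(O_-)$ with $\frac12\le G_yv_-\le\frac32$. There is also $0\le v_+\in C_c^\infty(O_+)$ with
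\[
\|G_yv_+-2\cdot1_E\|^2_{L^2(\Gamma)}<\delta/4 .
\]
Indeed, take $v_+=\psi(x)k(t)$, where $\psi\ge0$ is smooth and close to $2\cdot1_E$, and $k\ge0$ has integral $1$ and support in $(t_*-\sigma,t_*)$. Then $L_y(0,v_+)$ is bounded in $C^0([0,T];\cH)$ and vanishes before $t_*-\sigma$. Duhamel's formula shows that $G_yv_+\to\psi$ in $L^2(\Gamma)$ as $\sigma\to0$.

We now put
\[
\omega_n:=\exp\big(-n-n^2(v_++v_-)\big),\qquad y_n:=y+\omega_n(y^\sharp-y).
\]
The derivatives of order $i$ of $\omega_n$ are $O(n^{2i}e^{-n})$. Hence $y_n\to y$ in $C^\infty$, and $y_n\in\cY$ for large $n$. Moreover,
\[
1-|y_n|\ge\omega_n(1-|y^\sharp|)\ \text{ on }\overline\Sigma,\qquad1\mp y_n=\omega_n(1\mp y^\sharp)\ \text{ on }O_\pm .
\]
Thus $y_n$ is grazing, and
\[
|h'(y_n)-n^2(v_+-v_-)|\le n+C+|\ln(1-|y^\sharp|)|\quad\text{a.\,e.\ on }\Sigma .
\]
In the bulk, $h'(\rho_{y_n})$ is bounded in $L^2(Q)$ by \eqref{hopf}. Together with \eqref{sharp}, this gives $n^{-2}h'(\rho_{y_n})\to(0,v_+-v_-)$ in $\cL^2$. Therefore
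\[
n^{-2}z_{y_n}\to G_yv_--G_yv_+\quad\text{in }L^2(\Gamma).
\]
The function $G_yv_--2\cdot1_E$ is at most $-\frac12$ on $E$ and at least $\frac12$ elsewhere. By Chebyshev's inequality, $y_n$ has the required properties for large $n$.
\end{proof}

\begin{theorem}\label{generic}
Suppose that {\rm(A1)} and {\rm(A2)} hold, and let $\alpha_n\searrow0$. There is a dense $G_\delta$ set of grazing $y\in\cY$ for which the subsequential limits of $B_{\alpha_n}(u_y)$, in the strong operator topology on $\cL^2$, are exactly the operators $B^\theta(y)$ with $\theta\in\Theta$.
\end{theorem}

\begin{proof}
Let $\{f_i\}$ be dense in $\cL^2$. The metric
\[
d(B,B'):=\sum_i2^{-i}\min\{1,\|(B-B')f_i\|_{\cL^2}\}
\]
induces the strong operator topology on bounded sets. Since the surface measure has no atoms, there is a sequence of characteristic functions $\theta_j=1_{E_j}$ that is dense in $\Theta$. We define
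\[
\mathcal O_{jk}:=\big\{y\in\cY:\ d\big(B_{\alpha_n}(u_y),B^{\theta_j}(y)\big)<1/k\ \text{ for some }n\ge k\big\}.
\]

These sets are open. Indeed, fix $\alpha>0$. By Lemma~\ref{states} and Theorem~\ref{known}(c), the order parameter in $\cS_\alpha(u_y)$ and the coefficient $c$ depend continuously on $y$ in $C^0(\overline Q)$. Lemmas~\ref{lin}(c) and \ref{adjest} and (O1) then show that $y\mapsto B_\alpha(u_y)f$ is continuous.

They are also dense. Given $y\in\cY$, apply Lemma~\ref{pattern} with $E=E_j$ and $\delta=1/i$, followed by Proposition~\ref{select}. We obtain $y_i\to y$ and $\vartheta_i\in\Theta$ such that $B^{\vartheta_i}(y_i)$ is a subsequential limit of $\{B_{\alpha_n}(u_{y_i})\}_n$, and $\vartheta_i=\theta_j$ outside a set of measure less than $1/i$. By the joint continuity in $(y,\theta)$,
\[
d\big(B^{\vartheta_i}(y_i),B^{\theta_j}(y_i)\big)\to0\quad\text{as }i\to\infty .
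\]
Hence $y_i\in\mathcal O_{jk}$ for large $i$.

By Baire's theorem, the grazing elements of $\bigcap_{j,k}\mathcal O_{jk}$ form a dense $G_\delta$ set. For such $y$, every $B^{\theta_j}(y)$ is a subsequential limit. The set of subsequential limits is closed, so it contains every $B^\theta(y)$. By Proposition~\ref{select}(a), it contains nothing else.
\end{proof}

To state the main result, we spell out what C-stationarity (cf.\ \cite{SS}) means for a control $\bar u=u_y$ with grazing $y$. Let $(p,q,\lambda)$ belong to the space in \eqref{top} and satisfy $p=P(g'(\bar\rho)q)$, \eqref{lim} and \eqref{vi}.

Suppose that $\lambda$ is \emph{concentrated on the contact set}, that is, $\langle\lambda,\phi\rangle=0$ for all smooth $\phi\in\mathcal W_0$ vanishing near $K$. By (O2), $q$ then satisfies the first line of \eqref{jump} and has no jump in $\Omega$. Integration by parts in \eqref{lim} gives
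\begin{equation}\label{lambda}
\langle\lambda,\phi\rangle=\int_\Gamma(q_\Gamma^+-q_\Gamma^-)\,\phi_\Gamma(t_*)\qquad\forall\,\phi\in\mathcal W_0 .
\end{equation}
We call the triple \emph{C-stationary} if, in addition,
\begin{equation}\label{sign}
(q^+_\Gamma-q^-_\Gamma)\,q_\Gamma^-\ge0\quad\text{a.\,e.\ on }\Gamma .
\end{equation}
This is the pointwise form of the condition $\lambda q\ge0$. The other usual condition, $\xi q=0$, is automatic here. Note that \eqref{sign} holds if and only if $q_\Gamma^-=\theta q_\Gamma^+$ for some $\theta\in\Theta$.

\begin{theorem}\label{main}
Suppose that {\rm(A1)} and {\rm(A2)} hold, and let $\{\alpha_n\}\subset(0,1]$ satisfy $\alpha_n\searrow0$. After a suitable constant has been added to $\pi_\Gamma$, there are $\bar u,\hat\rho_\Sigma\in C^\infty(\overline\Sigma)$ and $\beta_6>0$ such that the following holds for
\[
\beta_1=0,\quad\beta_3=1,\quad u_*=\bar u,\quad u^*=\bar u+1,\quad R_0=\|\bar u\|_{\cX}+\|1\|_{\cX}.
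\]

{\rm(a)} $\bar u$ is the only optimal control of $(\cP_0)$, and of $(\cP_\alpha)$ and $(\widetilde\cP_\alpha)$ for every $\alpha\in(0,1]$. The state $\cS_0(\bar u)$ is smooth, its contact set is $K$, and $\xi=0$, $\xi_\Gamma=0$.

{\rm(b)} A triple $(p,q,\lambda)$ is the limit, in the sense of \eqref{top}, of a subsequence of the adjoint triples of $(\widetilde\cP_{\alpha_n})$ if and only if it is C-stationary.

{\rm(c)} These triples correspond one-to-one to the functions $\theta\in\Theta$, through
\begin{equation}\label{final}
q_\Gamma(t_*+)=1,\qquad q_\Gamma(t_*-)=\theta,\qquad\langle\lambda,\phi\rangle=\int_\Gamma(1-\theta)\,\phi_\Gamma(t_*).
\end{equation}
\end{theorem}

\begin{proof}
Take $y$ from Theorem~\ref{generic}, and let $\bar u:=u_y$. Adding the same constant to $\pi_\Gamma$ and to the control changes neither the states nor the adjoint operators. We may thus assume that $\bar u\ge1$.

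To choose the target, let $\chi\in C^\infty[0,T]$ vanish near $T$ and satisfy $\chi(t_*)=1$. Solve the bulk part of $-q'+Aq=N_yq$ with $q(T)=0$ and the Dirichlet condition $q_\Gamma=\chi$. A solution exists by Picard iteration, and it is smooth by parabolic regularity, applied alternately to $p$ and $q$. Hence $f:=-q'+Aq-N_yq$ has the form $(0,f_\Gamma)$ with $f_\Gamma\in C^\infty(\overline\Sigma)$. We put $\hat\rho_\Sigma:=y-f_\Gamma$. By uniqueness on $(t_*,T)$,
\begin{equation}\label{one}
(B^\theta(y)f)_\Gamma(t_*+)=1\qquad\text{for all }\theta\in\Theta .
\end{equation}

By Lemma~\ref{adjest}, there is $M$, independent of $\beta_6$, such that the adjoint states satisfy $|q_\Gamma|\le M$ for all $u\in\uad$ and $\alpha\in(0,1]$. Let $\beta_6:=M+1$. Then $q_\Gamma+\beta_6u\ge1$ for all $u$ in the convex set $\uad$. The mean value theorem gives
\[
j_\alpha(u)\ge j_\alpha(\bar u)+\|u-\bar u\|_{L^1(\Sigma)}\qquad\forall\,u\in\uad .
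\]
By Theorem~\ref{known}(b), this inequality persists for $\alpha=0$. Together with Lemma~\ref{states}, it proves (a).

The adjoint state of $(\widetilde\cP_{\alpha_n})$ is therefore $q_n=B_{\alpha_n}(\bar u)f_n$, where $f_n\to f$ in $\cL^2$. By Theorem~\ref{generic} and Lemma~\ref{adjest}, its subsequential limits are exactly the functions $B^\theta(y)f$ with $\theta\in\Theta$. Along each such subsequence, Lemma~\ref{lin}(c) gives the convergence of $p_n$, and the weak form of \eqref{adj} gives that of $\lambda_n$. The limit satisfies \eqref{lim}, and it satisfies \eqref{vi} because $|q_\Gamma|\le M$. By \eqref{jump}, it also satisfies \eqref{lambda} and \eqref{sign}, so it is C-stationary.

Conversely, a C-stationary triple has $q=B^\theta(y)f$ for some $\theta\in\Theta$, and $q$ determines $p$ and $\lambda$. This proves (b). Assertion (c) follows from \eqref{lambda} and \eqref{one}.
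\end{proof}

\begin{remark}
By \eqref{final}, the limit multipliers are all the measures on $\Gamma\times\{t_*\}$ whose density lies between $0$ and $1$. Even the component $q_\Gamma$, which enters \eqref{vi}, depends on the subsequence. In particular, the gradients of $j_{\alpha_n}$ at the common minimizer $\bar u$ have no weak limit.
\end{remark}

\begin{remark}
In Theorem~\ref{main}, the lower control constraint is active everywhere and the contact is of infinite order. If instead $y$ is grazing with $h'(\rho_y)\in\cL^2$, as happens for quadratic tangency, and if $z_y\ne0$ almost everywhere, then Proposition~\ref{select} shows that the whole family $B_\alpha(u_y)$ converges strongly, with $\theta=1_{\{z_y<0\}}$. We do not know whether the multipliers can fail to converge for real analytic data with uniquely solvable adapted problems.
\end{remark}

\end{document}
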